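\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}

\title{A Polynomial-Time Oracle Inequality for the Last Iterate in Perturbed Distributed SGD with Momentum and Power-Law Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Last-iterate theory for distributed momentum stochastic gradient descent (mSGD) on non-convex losses shows that the gradient vanishes. It does not say how good the final model is, and averaging good models can produce a bad one. We show that a suitable mixing matrix prevents this. Let the workers share a non-negative dissipative loss with Lipschitz gradient and Hessian, let the gradient noise have bounded variance, and let $K$ groups start from $K$ arbitrary models. With lazy power-law gossip on a ring, a tuned Robbins--Monro schedule and a Gaussian perturbation of negligible total variance, the loss of the last iterate exceeds that of the \emph{best} initial model by at most $\delta$, with high probability. The numbers of workers and iterations are polynomial, of large degree, in $K$, $1/\delta$, the dimension and the problem constants. The minima may be numerous, tied or degenerate, the best model need not be near a global minimizer, and no loss value is computed. For losses that split along unknown orthogonal subspaces, the last iterate competes with the best recombination of the initial models.
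\end{abstract}

\section{Introduction}
Distributed stochastic gradient methods minimize a loss $g:\R^N\to\R$ by letting $m$ workers take noisy gradient steps and combine their models linearly. The common variants differ in how they combine them:
\begin{itemize}
\item \textbf{Periodic Simple-Averaging SGD (PSASGD)} \cite{mcdonald} replaces all models by their mean every few steps.
\item \textbf{Elastic Averaging SGD (EASGD)} \cite{zhang} pulls each model toward a shared anchor.
\item \textbf{Decentralized Parallel SGD (D-PSGD)} \cite{lian} mixes each model with those of its neighbors.
\end{itemize}

For non-convex losses, the theory of these methods mostly concerns \textbf{stationarity}. Time-averaged gradient bounds are known without momentum \cite{wang} and with it \cite{yu}. Cheng, Jin, Qiao and Zhang \cite{cheng} treat the momentum versions of all three variants and obtain almost sure and mean-square convergence of the gradient at the last iterate. Their bound on the \textbf{loss} of the last iterate requires convexity and a unique minimizer. Saddle-avoidance results \cite{swensonlocal} lead to a local minimum, whose loss may be poor. Distributed annealing \cite{swenson} reaches the global minima, but it injects noise of infinite total variance and its guarantee is asymptotic. Boffi and Slotine \cite{boffi} study how coupling affects the minima found, partly by simulation.

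Without convexity, a guarantee on the loss meets a basic obstacle. The mean of models from different basins can be worse than each of them \cite{mcmahan}. Even when every worker starts at a global minimizer, PSASGD can remain at a spurious local minimum (Section~\ref{sec:ex}). This raises the question of whether linear mixing can preserve the quality of the models it combines. We show that it can even attain the quality of the best one.

\textbf{Our Contributions.} We study the iteration of \cite{cheng} when all workers share one smooth dissipative loss. We prescribe the mixing matrix and the step sizes, and we add a Gaussian perturbation to the gradients.
\begin{itemize}
\item We prove a \textbf{last-iterate oracle inequality}. If a polynomially small fraction of consecutive workers starts at a point $a$, then with high probability the averaged model has loss at most $g(a)+o(1)$ at all late iterations, as $m\to\infty$. The other workers may start anywhere in a bounded set. Two neighbors per communication round suffice.
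\item We derive \textbf{polynomial complexity bounds}. Matching the best of $K$ models needs a number of workers that is polynomial in $K$, $1/\delta$, $\ln N$ and the problem constants. Global minimization takes $\delta^{-O(N)}$ gradients when those constants are fixed. On a sum of $\ell$ orthogonal components, the method competes with all $K^\ell$ recombinations.
\item We show that the inequality fails under simple averaging, and that it fails without noise.
\end{itemize}
To our knowledge, no earlier analysis of a distributed gradient method gives such an inequality for general smooth dissipative losses. Choosing the best model is easy if losses are evaluated and compared. The point here is that gradient steps and linear mixing make the choice themselves. Our exponents are far too large to guide practical tuning.

\section{Main Results}

\subsection{Definitions of Convergence}
Let $x_n^{(i)}$ be the model of worker $i$ at iteration $n$, and let $\overline x_n=\frac1m\sum_ix_n^{(i)}$. The last-iterate criteria of \cite{cheng} measure $\|\nabla g(\overline x_n)\|$. Ours measures the loss.
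\begin{itemize}
\item \textbf{Last-iterate oracle inequality} with comparator $a$, accuracy $\delta$ and time $n_*$:
\[
g(\overline x_n)\le g(a)+\delta\qquad\text{for all }n\ge n_*.
\]
\end{itemize}
The algorithm is not told which initial model is the comparator.

\subsection{General Momentum-Based Iteration}
Index the workers by $\mathbb Z/m\mathbb Z$. Let $X_n\in\R^{m\times N}$ have rows $x_n^{(i)}$, and let $G(X)$ have rows $\nabla g(x^{(i)})$. Such arrays carry the Frobenius norm, and linear maps carry the operator norm. The iteration is
\begin{equation}\label{alg}
v_n=\alpha v_{n-1}+\epsilon_nG_n,\qquad X_{n+1}=W_n(X_n-v_n),\qquad G_n=G(X_n)+\xi_n+\sigma z_n,
\end{equation}
with $v_0=0$ and $\alpha\in[0,1)$. Here $\xi_n$ is the sampling noise. The array $z_n$ has independent standard Gaussian entries and is independent of the history $\cF_n$ before step $n$. Workers communicate every $k$ steps, so $W_n=I$ unless $k\mid n$.

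Let $S$ be the cyclic shift. Our network is described by a fractional power of the ring Laplacian:
\begin{equation}\label{defA}
A=(2I-S-S^{-1})^{p/2},\qquad p=1-\frac1{\ln m}.
\end{equation}
The binomial series gives $A=2^{p/2}(I-Q)$, where $Q$ is a convex combination of powers of $(S+S^{-1})/2$. Thus $Q$ is symmetric, circulant and stochastic. Its entries decay roughly as the inverse square of the distance, as in spatial gossip \cite{kempe}.

\subsection{Last-iterate Convergence}
\begin{assum}\label{a1}
There is a constant $B\ge2$ with the following properties.
\begin{enumerate}
\item The loss $g$ is non-negative and $g(0)\le B$. Both $\nabla g$ and $\nabla^2g$ are $B$-Lipschitz, and $\langle\nabla g(x),x\rangle\ge\|x\|^2/B-B$ for all $x$.
\item $\E[\xi_n\mid\cF_n]=0$ and $\E[\|\xi_n^{(i)}\|^2\mid\cF_n]\le B$.
\item The initial models are deterministic with $\|x_1^{(i)}\|\le B$. Also $k\le B$ and $1/(1-\alpha)\le B$.
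\end{enumerate}
\end{assum}
The last condition in item 1 is dissipativity \cite{raginsky}. It holds, for a suitable $B$, when weight decay is added to a loss with bounded gradient. The number, depth and degeneracy of the critical points are unrestricted.

\begin{assum}\label{a2}
With $q=m^{1/1200}$, the parameters are
\[
\tau=mq^{167},\quad \lambda_1=\sqrt m\,q^{-85},\quad \gamma=\frac{m^{-45}}{N},\quad \sigma=m^{15},\quad \beta=k\gamma\lambda_1,
\]
\[
\epsilon_n=(1-\alpha)\gamma_n,\qquad \gamma_n=\frac{\gamma}{1+(n-1)\gamma/\tau}.
\]
For $k\mid n$, the matrix $W_n$ is symmetric, doubly stochastic and independent of $(\cF_n,\xi_n,z_n)$. It satisfies $\E W_n=I-\beta A$ and $\|W_n-I\|\le3\beta$.
\end{assum}
The fixed matrix $I-\beta A$ is admissible. So is
\begin{equation}\label{sparse}
W_n=I-2^{p/2}\beta\big(I-\tfrac12(S^{J}+S^{-J})\big),
\end{equation}
where the offset $J$ is drawn afresh from the first row of $Q$. In that case each worker contacts two others per round.

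The step sizes satisfy the Robbins--Monro conditions. Although $\sigma$ is large, the variance injected over the whole run and the whole network is $\sum_n\gamma_n^2\sigma^2mN\le m^{-12}$. The proof uses this perturbation only to leave saddle points.

\begin{thm}\label{t1}
There is an absolute constant $c_0$ for which the following holds. Let $\{X_n\}$ be generated by \eqref{alg} under Assumptions \ref{a1} and \ref{a2}, with $q\ge B^{c_0}+\ln N$. Suppose that $\lfloor m/q\rfloor$ consecutive workers start at a common point $a$. Then, with probability at least $1-1/m$,
\[
g(\overline x_n)\le g(a)+\frac{B^{c_0}}{q}\qquad\text{for all }n\ge Nm^{49}.
\]
\end{thm}

The proof compares \eqref{alg} with the gradient flow of the penalized objective familiar from \cite{yuan},
\begin{equation}\label{defF}
F_\lambda(X)=\sum_ig(x^{(i)})+\frac\lambda2\langle X,AX\rangle,
\end{equation}
where $\lambda$ grows as the step size decays. It rests on three facts.
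\begin{enumerate}
\item The energy near the group started at $a$ stays low for a long time.
\item The Fourier symbol of $A$ is strictly concave on $[0,2\pi]$. As a result, a nearly stationary configuration with a sizeable penalty is a saddle, whatever the loss, and the perturbation leaves it.
\item At a nearly stationary configuration with a small penalty, the local average of the loss is almost the same all around the ring.
\end{enumerate}
Together these bring the whole network down to the level $g(a)$. The second fact then allows $\lambda$ to grow until consensus is forced, at almost no cost in energy.

Each ingredient has a predecessor. Deeper wells are known to invade shallower ones in reaction--diffusion equations \cite{fife,risler}, and localized energies are used in \cite{gallay}. Testing stability with the derivative of a solution goes back to \cite{casten,matano}. The third fact is a discrete, approximate form of the Hamiltonian identities in \cite{cabre,fazly}. The saddle-escape step adapts the two-trajectory argument of \cite{jin}. We prove every statement that we use.

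\subsection{Last-iterate convergence rate}
We say that the network is \emph{started from} $a_1,\dots,a_K$ if the ring is divided into $K$ arcs, each with at least $\lfloor m/K\rfloor$ workers, and arc $j$ starts at $a_j$.

\begin{thm}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold, let $0<\delta<1$, and take $m=\lceil B^{c_0}/\delta+K+\ln N\rceil^{1200}$. If the network is started from $a_1,\dots,a_K$, then with probability at least $1-1/m$,
\[
g(\overline x_n)\le\min_jg(a_j)+\delta\qquad\text{for all }n\ge Nm^{49}.
\]
There are starting points, depending only on $B$, $N$ and $\delta$, for which this gives $g(\overline x_n)\le\min g+2\delta$ after $(B/\delta)^{O(N)}$ stochastic gradients in total.
\end{thm}
The second bound has the same form as the classical lower bound $\delta^{-\Omega(N)}$ for smooth global optimization \cite{nemirovski}. On structured losses, the network does more than select one initial model.

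\begin{thm}\label{t3}
Let $g(x)=\sum_{b=1}^\ell h_b(P_bx)$, where the $P_b$ project onto mutually orthogonal subspaces that span $\R^N$. Suppose that each $h_b$ satisfies item 1 of Assumption \ref{a1} on its subspace. Let items 2 and 3 and Assumption \ref{a2} hold, with $q\ge B^{c_0}+K+\ln N$. If the network is started from $a_1,\dots,a_K$, then with probability at least $1-\ell/m$,
\[
g(\overline x_n)\le\sum_{b=1}^\ell\min_jh_b(P_ba_j)+\frac{\ell B^{c_0}}q\qquad\text{for all }n\ge Nm^{49}.
\]
\end{thm}
The algorithm does not know the subspaces. With polynomial resources, it competes with the best of $K^\ell$ points, which can be much better than every $a_j$.

\section{An Example}\label{sec:ex}
We illustrate the roles of the mixing matrix and the noise analytically. Fix an even loss on $\R$ that satisfies item 1 of Assumption \ref{a1} and has
\[
g(\pm1)=0,\qquad g(0)=1,\qquad g\ge1\text{ on }[-\tfrac14,\tfrac14],\qquad g\ge2\text{ on }[\tfrac14,\tfrac12].
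\]
Let $m$ be even and large, let $\xi_n=0$, and start the two halves of the ring at $1$ and $-1$. Every worker begins at a global minimizer. Theorem \ref{t1} gives a final loss of at most $B^{c_0}/q$ with probability at least $1-1/m$.

\begin{thm}\label{t4}
In this example, change one feature of the setting of Theorem \ref{t1}.
\begin{enumerate}
\item If $W_n=\frac1m\mathbf 1\mathbf 1^\top$ whenever $k\mid n$, as in PSASGD, then with probability at least $1-1/m$ we have $g(\overline x_n)\ge1$ for all $n$.
\item If $\sigma=0$ and the $W_n$ are circulant, as in \eqref{sparse}, then $g(\overline x_n)=1$ for all $n$.
\end{enumerate}
\end{thm}

\section{Conclusion}
Mixing matrices that all lead to stationary points can give very different final losses. For a shared smooth dissipative loss, tuned and perturbed mSGD with power-law gossip matches its best initial group in polynomial time, while simple averaging can lose the quality of every group. The proof requires identical local objectives, very small steps and a large polynomial number of workers. Reducing that number and allowing heterogeneous objectives remain open.

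\begin{thebibliography}{99}
\bibitem{mcdonald} R. McDonald, K. Hall, and G. Mann, ``Distributed training strategies for the structured perceptron,'' in \emph{NAACL}, 2010.
\bibitem{zhang} S. Zhang, A. Choromanska, and Y. LeCun, ``Deep learning with elastic averaging SGD,'' in \emph{NeurIPS}, 2015.
\bibitem{lian} X. Lian \emph{et al.}, ``Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent,'' in \emph{NeurIPS}, 2017.
\bibitem{wang} J. Wang and G. Joshi, ``Cooperative SGD: A unified framework for the design and analysis of local-update SGD algorithms,'' \emph{J. Mach. Learn. Res.}, 2021.
\bibitem{yu} H. Yu, R. Jin, and S. Yang, ``On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization,'' in \emph{ICML}, 2019.
\bibitem{cheng} D. Cheng, R. Jin, H. Qiao, and B. Zhang, ``Convergence analysis of the last iterate in distributed stochastic gradient descent with momentum,'' arXiv:2505.10889, 2025.
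\bibitem{swensonlocal} B. Swenson, R. Murray, H. V. Poor, and S. Kar, ``Distributed stochastic gradient descent: Nonconvexity, nonsmoothness, and convergence to local minima,'' arXiv:2003.02818, 2020.
\bibitem{swenson} B. Swenson, S. Kar, H. V. Poor, and J. M. F. Moura, ``Annealing for distributed global optimization,'' arXiv:1903.07258, 2019.
\bibitem{boffi} N. M. Boffi and J.-J. E. Slotine, ``A continuous-time analysis of distributed stochastic gradient,'' arXiv:1812.10995, 2018.
\bibitem{mcmahan} H. B. McMahan \emph{et al.}, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{kempe} D. Kempe, J. Kleinberg, and A. Demers, ``Spatial gossip and resource location protocols,'' in \emph{STOC}, 2001.
\bibitem{raginsky} M. Raginsky, A. Rakhlin, and M. Telgarsky, ``Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis,'' in \emph{COLT}, 2017.
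\bibitem{yuan} K. Yuan, Q. Ling, and W. Yin, ``On the convergence of decentralized gradient descent,'' \emph{SIAM J. Optim.}, 2016.
\bibitem{fife} P. C. Fife and J. B. McLeod, ``The approach of solutions of nonlinear diffusion equations to travelling front solutions,'' \emph{Arch. Ration. Mech. Anal.}, 1977.
\bibitem{risler} E. Risler, ``Global convergence toward traveling fronts in nonlinear parabolic systems with a gradient structure,'' \emph{Ann. Inst. H. Poincar\'e C}, 2008.
\bibitem{gallay} T. Gallay and S. Slijep\v{c}evi\'c, ``Energy flow in extended gradient partial differential equations,'' \emph{J. Dynam. Differential Equations}, 2001.
\bibitem{casten} R. G. Casten and C. J. Holland, ``Instability results for reaction diffusion equations with Neumann boundary conditions,'' \emph{J. Differential Equations}, 1978.
\bibitem{matano} H. Matano, ``Asymptotic behavior and stability of solutions of semilinear diffusion equations,'' \emph{Publ. RIMS}, 1979.
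\bibitem{cabre} X. Cabr\'e and J. Sol\`a-Morales, ``Layer solutions in a half-space for boundary reactions,'' \emph{Comm. Pure Appl. Math.}, 2005.
\bibitem{fazly} M. Fazly and Y. Sire, ``Symmetry results for fractional elliptic systems and related problems,'' arXiv:1402.1193, 2014.
\bibitem{jin} C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan, ``On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points,'' \emph{J. ACM}, 2021.
\bibitem{nemirovski} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\end{thebibliography}

\appendix

\subsection{Useful lemmas}
Throughout, $C$ denotes a positive quantity bounded by an absolute power of $B$. We take $c_0$ large enough that each expression $Cq^{-s}$ with $s>0$ occurring below is as small as required. Note that $\ln m\le1200q$. The number $N$ is used only as an upper bound on the dimension.

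Assumption \ref{a1} gives $\|\nabla g\|^2\le2Bg$ and $\|G(X)\|\le C(\sqrt m+\|X\|)$. The first bound implies
\begin{equation}\label{near}
g(y)\le(1+C/m)g(x)+C/m\qquad\text{if }\|x-y\|\le1/m.
\end{equation}

Write $(DX)^{(i)}=x^{(i+1)}-x^{(i)}$ and $\|X\|_\infty=\max_i\|x^{(i)}\|$. Let $X^\perp$ be $X$ with its mean row subtracted from each row, and put
\[
\cD_\lambda(X)=\frac\lambda m\langle X,AX\rangle .
\]
Let $\hat X(\theta)$ be the unitary Fourier transform in the worker index. The frequencies $\theta$ are multiples of $2\pi/m$, represented in $(-\pi,\pi]$. The symbol of $D$ has modulus $\omega(\theta)=2|\sin(\theta/2)|$, and the symbol of $A$ is $\varphi=\omega^p$.

\begin{lem}\label{l1}
At all frequencies, $\omega/2\le\varphi\le\min(3\omega,2)$ and $|\varphi(\theta+h)-\varphi(\theta)|\le\varphi(h)$. At nonzero frequencies, $\omega\ge4/m$. If $0<h\le|\theta|\le\pi$, then
\[
\big(2\varphi(\theta)-\varphi(\theta+h)-\varphi(\theta-h)\big)\,\omega(\theta)^2\ge\frac{h^2\varphi(\theta)}{8\ln m}.
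\]
\end{lem}
\begin{proof}
At nonzero frequencies, $4/m\le\omega\le2$, so $1/2\le\omega^{-1/\ln m}\le e$. The function $\omega$ is even and subadditive, and hence so is $\omega^p$. On $(0,2\pi)$,
\[
-\varphi''=p(1-p)\omega^{p-2}+\tfrac14p^2\omega^p\ge\frac{\omega^{p-2}}{2\ln m}.
\]
For $|u|\le h\le\theta\le\pi$ we have $\omega(\theta+u)\le2\omega(\theta)$. Integrate $-\varphi''(\theta+u)$ against $h-|u|$ over $[-h,h]$ to obtain the last claim.
\end{proof}

\begin{lem}[Stable configurations have a small penalty]\label{l2}
Let $\eta=q^{-39}$. Suppose that $\lambda\ge\lambda_1$, $\|X\|^2\le Cm$ and $\|\nabla F_\lambda(X)\|\le\eta$. Then
\begin{equation}\label{reg}
\|DX\|\le\frac{C\sqrt m}\lambda,\qquad\|D^2X\|\le C\Big(\frac1\lambda+\frac{\sqrt m}{\lambda^2}\Big),\qquad\|DX\|_\infty\le Cq^{-172}.
\end{equation}
If also $\nabla^2F_\lambda(X)\succeq-\eta I$ or $\lambda\ge mq^{12}$, then $\cD_\lambda(X)\le Cq^{-12}$.
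\end{lem}
\begin{proof}
Put $r=\nabla F_\lambda(X)$, so that $\lambda AX=r-G(X)$. By Lemma \ref{l1},
\[
\|DX\|\le2\|AX\|\le C\sqrt m/\lambda,\qquad\|D^2X\|\le2\|DAX\|\le(4\|r\|+2B\|DX\|)/\lambda.
\]
Summing the differences of $\|(DX)^{(i)}\|^2$ around the ring gives
\[
\|DX\|_\infty^2\le\|DX\|^2/m+2\|DX\|\,\|D^2X\|\le C(\sqrt m/\lambda^2+m/\lambda^3)\le Cq^{-345}.
\]
This proves \eqref{reg}. The nonzero eigenvalues of $A$ are at least $2/m$, so $\cD_\lambda(X)\le\lambda\|AX\|^2/2\le Cm/\lambda$. This settles the case $\lambda\ge mq^{12}$.

Now assume the Hessian bound, and fix a frequency $h\in(0,\pi]$. Write $d_j=(DX)^{(j)}$. Apply the bound to the arrays with rows $d_j\cos(hj)$ and $d_j\sin(hj)$, and add the two inequalities:
\[
\sum_j\langle d_j,\nabla^2g(x^{(j)})d_j\rangle+\frac\lambda2\sum_\theta\big(\varphi(\theta+h)+\varphi(\theta-h)\big)\omega^2\|\hat X\|^2\ge-\eta\|DX\|^2.
\]
By Taylor's formula, the first sum differs by at most $B\|DX\|_\infty\|DX\|^2$ from
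\[
\langle DX,DG(X)\rangle=\langle DX,Dr\rangle-\lambda\sum_\theta\varphi\,\omega^2\|\hat X\|^2.
\]
Since $|\langle DX,Dr\rangle|\le\eta\|D^2X\|$, the bounds \eqref{reg} yield
\[
\frac\lambda2\sum_\theta\big(2\varphi(\theta)-\varphi(\theta+h)-\varphi(\theta-h)\big)\omega^2\|\hat X\|^2\le C\eta\Big(\frac m{\lambda^2}+\frac1\lambda\Big).
\]
For $|\theta|\ge h$ we use Lemma \ref{l1}. For $0<|\theta|<h$, the bracket is at least $-6h$, while $\omega^2\le h^2$ and $\varphi\le3h$. There are no such frequencies when $h=2\pi/m$. Dividing by $mh^2$, we get
\[
\cD_\lambda(X)\le C\ln m\,\Big(\lambda h\,\mathbf 1_{\{h>2\pi/m\}}+\frac{\eta(1+\lambda/m)}{(\lambda h)^2}\Big).
\]
Take the least positive frequency $h$ with $\lambda h\ge\eta^{1/3}$. If $h>2\pi/m$, then $\lambda h\le2\eta^{1/3}$. In all cases $\lambda/m\le\lambda h$. Hence $\cD_\lambda(X)\le C\eta^{1/3}\ln m\le Cq^{-12}$.
\end{proof}

\begin{lem}[The loss equalizes]\label{l3}
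Suppose that $\lambda_1\le\lambda\le2\lambda_1$, $\|X\|^2\le Cm$, $\|\nabla F_\lambda(X)\|\le Cq^{-83}$ and $\cD_\lambda(X)\le Cq^{-12}$. Then for every frequency $h\ne0$,
\[
\Big|\frac1m\sum_je^{\ii hj}g(x^{(j)})\Big|\le Cq^{-2}.
\]
\end{lem}
\begin{proof}
Keep $r$ and $d_j$ as above, and let $(MX)^{(j)}=(x^{(j)}+x^{(j+1)})/2$. The trapezoid rule gives
\begin{equation}\label{trap}
\big|g(x^{(j+1)})-g(x^{(j)})-\langle d_j,(Mr-\lambda MAX)^{(j)}\rangle\big|\le B\|d_j\|^3.
\end{equation}
In Fourier variables, with the bilinear dot product,
\[
T:=\sum_je^{\ii hj}\langle d_j,(MAX)^{(j)}\rangle=\sum_{\theta+\theta'\equiv-h}b(\theta,\theta')\,\hat X(\theta)\cdot\hat X(\theta'),
\]
where $b$ is the symmetrization of $\frac12(e^{\ii\theta}-1)(e^{\ii\theta'}+1)\varphi(\theta')$. Explicitly,
\[
b=\tfrac12(e^{-\ii h}-1)\varphi(\theta)+\tfrac14(e^{\ii\theta}-1)(e^{\ii\theta'}+1)\big(\varphi(\theta')-\varphi(\theta)\big).
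\]
By symmetry, assume $\omega(\theta)\le\omega(\theta')$. Concavity of $u\mapsto u^p$ gives
\[
\omega(\theta)\big(\varphi(\theta')-\varphi(\theta)\big)\le\varphi(\theta)\big(\omega(\theta')-\omega(\theta)\big)\le\varphi(\theta)\omega(h).
\]
Thus $|b|\le\omega(h)\sqrt{\varphi(\theta)\varphi(\theta')}$, and so $|T|\le\omega(h)\langle X,AX\rangle$.

Now sum the expression in \eqref{trap} against $e^{\ii hj}$, and divide by $m\omega(h)\ge4$:
\[
\Big|\frac1m\sum_je^{\ii hj}g(x^{(j)})\Big|\le\cD_\lambda(X)+\|DX\|\,\|r\|+B\|DX\|_\infty\|DX\|^2.
\]
Since $\lambda\le\sqrt m$, H\"older's inequality and \eqref{reg} give
\[
\|DX\|^2\le\big(2\langle X,AX\rangle\big)^{2/3}\|D^2X\|^{2/3}\le\frac{Cm}{\lambda^2}\,\cD_\lambda(X)^{2/3}\le Cq^{162}.
\]
The three terms above are therefore at most $Cq^{-12}$, $Cq^{-2}$ and $Cq^{-10}$.
\end{proof}

We now turn to the iteration. Write $\|V\|_2=(\E\|V\|^2)^{1/2}$ and
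\[
\Gamma=\sigma\sqrt{mN},\qquad\zeta_n=\xi_n+\sigma z_n,\qquad\lambda_n=\lambda_1\gamma/\gamma_n.
\]
Then $\|\zeta_n\|_2\le2\Gamma$, and Assumption \ref{a2} gives
\begin{equation}\label{par}
\gamma\Gamma^2=m^{-14},\quad\gamma_n\lambda_n=\frac\beta k,\quad\lambda_{n+1}-\lambda_n=\frac{\gamma_n\lambda_n}\tau,\quad\sum_{j\ge n}\gamma_j^2\le2\tau\gamma_n,\quad\frac{\gamma_l}{\gamma_n}\le1+\frac{(n-l)\gamma}\tau
\end{equation}
for $l\le n$. Let $n_*$ be the first $n$ with $\lambda_n\ge m^3$. Then $n_*\le Nm^{49}$, $n_*\beta\le Cm^5$ and $\beta\le B\gamma\sqrt m$.

Put $\alpha'=\alpha/(1-\alpha)$ and $U_n=X_n-\alpha'v_{n-1}$. This standard change of variables (see \cite{yu,cheng}) gives
\begin{align}
U_{n+1}&=W_n(U_n-\gamma_nG_n)+\alpha'(W_n-I)v_n\label{U1}\\
&=U_n-\gamma_nG_n+(W_n-I)(X_n-v_n).\label{U2}
\end{align}

\begin{lem}\label{l4}
For all $n$, $\|X_n\|_2\le C\sqrt m$ and $\|v_n\|_2\le C\gamma_n\Gamma$. For $n\ge n_*$, $\|X_n^\perp\|_2\le Cm^{3/2}/\lambda_n$.
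\end{lem}
\begin{proof}
Assume inductively that $\|U_n\|_2^2\le2B^2m$ and that $\|G_j\|_2\le2\Gamma$ for $j<n$. Unrolling the momentum and using \eqref{par} gives $\|v_{n-1}\|_2\le C\gamma_n\Gamma$. It follows in turn that $\|X_n\|_2\le C\sqrt m$, that $\|G_n\|_2\le2\Gamma$, and that $\|v_n\|_2\le C\gamma_n\Gamma$. Dissipativity gives
\[
\langle U_n,G(X_n)\rangle\ge\|U_n\|^2/B-Bm-B\|U_n\|\,\|X_n-U_n\|.
\]
Since $\|W_n\|\le1$, equation \eqref{U1} implies
\[
\|U_{n+1}\|_2^2\le(1-2\gamma_n/B)\|U_n\|_2^2+2\gamma_nBm+C\gamma_n\big(\gamma\Gamma^2+(\gamma+\beta)\Gamma\sqrt m\big).
\]
The last term is at most $\gamma_n$, which closes the induction.

For the final claim, let $k\mid n$, and let $V=V^\perp$ be independent of $W_n$. Since $0\preceq W_n\preceq I$,
\[
\|W_nV\|_2^2\le\E\langle V,W_nV\rangle\le(1-2\beta/m)\|V\|_2^2.
\]
Thus $j$ consecutive steps contract such an array in $L^2$ by a factor of at most $2e^{-\nu j}$, where $\nu=\beta/(km)\ge\gamma/\tau$. By \eqref{U1},
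\[
U_{n+1}^\perp=W_n(U_n^\perp-\gamma_n\zeta_n^\perp)+b_n,\qquad b_n=b_n^\perp,\quad\|b_n\|_2\le C\gamma_n\sqrt m.
\]
Split the solution of this linear recursion into the part driven by $\zeta$ and the rest. Use martingale orthogonality for the first part and the triangle inequality for the second. With \eqref{par}, this gives
\[
\|U_n^\perp\|_2\le C\big(\Gamma\gamma_n/\sqrt\nu+\sqrt m\,\gamma_n/\nu+\sqrt m\,e^{-\nu(n-1)}\big).
\]
Here $\gamma_n/\nu=m/\lambda_n$ and $\Gamma\sqrt\nu\le1$. For $n\ge n_*$ we also have $\nu(n-1)=(\lambda_n-\lambda_1)\tau/m\ge\lambda_n/2$. Finally, $\|X_n-U_n\|_2\le C\gamma_n\Gamma\le Cm/\lambda_n$.
\end{proof}

\begin{lem}\label{l5}
Consider \eqref{alg} with the above steps and noise, any doubly stochastic $W_n$, and any $g\ge0$ with $B$-Lipschitz gradient. Suppose that $\|v_n\|_2\le C\gamma_n\Gamma$ for all $n$, and that $\sum_{n\ge n'}\gamma_n\|X_n^\perp\|_2^2\le C/(mq)$. Then, with probability at least $1-Cm^{-2}$,
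\[
\sup_n\|v_n\|\le1/m\qquad\text{and}\qquad\sup_{n\ge n'}g(\overline x_n)\le(1+C/q)\,g(\overline x_{n'})+C/q.
\]
\end{lem}
\begin{proof}
Bars denote mean rows. Put $y_n=\overline x_n-\alpha'\overline v_{n-1}-\sum_{j\ge n}\gamma_j\overline\zeta_j$, where the series converges almost surely and in $L^2$. By \eqref{U2}, $y_{n+1}=y_n-\gamma_n\overline{G(X_n)}$. Since $\gamma_nB\le1$, smoothness gives
\[
g(y_{n+1})-g(y_n)\le\frac{\gamma_n}2\big\|\overline{G(X_n)}-\nabla g(y_n)\big\|^2\le B^2\gamma_n\Big(\frac{\|X_n^\perp\|^2}m+\|\overline x_n-y_n\|^2\Big).
\]
We have $\|\overline x_n-y_n\|_2^2\le C\tau\gamma_n\Gamma^2$. The right side, summed over $n\ge n'$, therefore has expectation at most $C/(m^2q)$. By Markov's inequality, this sum is at most $1/q$ with probability at least $1-Cm^{-2}$.

Next, $\E\sup_n\|v_n\|^2\le\sum_n\|v_n\|_2^2\le Cm^{-12}$. With Doob's inequality, this also gives $\E\sup_n\|\overline x_n-y_n\|^2\le Cm^{-12}$. Thus $\|v_n\|$ and $\|\overline x_n-y_n\|$ stay below $1/m$ with probability at least $1-Cm^{-2}$. Now apply \eqref{near} at times $n'$ and $n$.
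\end{proof}

\subsection{Proof of Theorem \ref{t1}}
\begin{proof}
\emph{Step 1: reduction to an approximate gradient flow.}
Let $t_n=\sum_{j<n}\gamma_j$ and $t_*=t_{n_*}$. Define $\lambda(t)$, $Y(t)$ and $Z(t)$ by linear interpolation of
\[
\lambda(t_n)=\lambda_n,\qquad Y(t_n)=X_1-\sum_{j<n}\gamma_j\nabla F_{\lambda_j}(X_j),\qquad Z(t_n)=\sigma\sum_{j<n}\gamma_jz_j.
\]
By \eqref{par}, $\lambda/(2\tau)\le\lambda'\le\lambda/\tau$. Hence $t_*\le C\tau\ln m\le m^2$.

By \eqref{U2}, the remainder $R_n=X_n-Y(t_n)+Z(t_n)$ equals
\[
\alpha'v_{n-1}-\sum_{j<n}\gamma_j\xi_j+\sum_{j<n}(W_j-\E W_j)(X_j-v_j)+\beta\sum_{j<n,\;k\mid j}Av_j+\beta\sum_{j<n}\Big(\frac1k-\mathbf 1_{\{k\mid j\}}\Big)AX_j.
\]
We estimate these terms for $n\le n_*$ with Lemma \ref{l4}. The two martingales have second moments at most $C\tau\gamma m$ and $Cn_*\beta^2m$, and both are at most $C\gamma m^7$.

In the last sum, the partial sums of the coefficients are bounded by $1$. Moreover, $\|X_{j+1}-X_j\|_2\le C(\beta\sqrt m+\gamma_j\Gamma)$. After summation by parts, the three remaining terms have total $L^2$ norm at most
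\[
C\gamma\Gamma+C\beta(\sqrt m+n_*\beta\sqrt m+\Gamma t_*)\le C\sqrt\gamma.
\]
Hence $\|R_n\|_2^2\le C\gamma m^7$.

Define $\rho$ and $f$ by
\begin{equation}\label{flow}
Y'=-\nabla F_{\lambda(t)}(Y-Z)+\rho=-\nabla F_{\lambda(t)}(Y)+f.
\end{equation}
For $t\le t_*$, the map $\nabla F_{\lambda(t)}$ is $Cm^3$-Lipschitz. Within one step, $Y$ changes by at most $C\gamma m^{7/2}$ in $L^2$, $Z$ by at most $\gamma\Gamma$ in $L^2$, and $\lambda$ by at most $\gamma m^3$. Therefore $\|\rho(t)\|_2^2\le C\gamma m^{13}$. Doob's inequality gives $\E\sup_t\|Z\|^2\le Cm^{-12}$. With probability at least $1-Cm^{-2}$, we thus have
\begin{equation}\label{event}
\int_0^{t_*}\|\rho\|^2dt\le\gamma m^{17},\qquad\sup_t\|Z(t)\|\le m^{-5},\qquad\|R_{n_*}\|\le1/m.
\end{equation}
On this event, $\int_0^{t_*}\|f\|^2dt\le1$.

\medskip
\emph{Step 2: the path leaves saddles.}
Put $w=2q^{40}$ and $\varrho=q^{-41}$. Cover the times at which $\lambda(t)\le mq^{12}$ by consecutive deterministic windows $[t_n,t_{n'}]$ with lengths in $[w,2w]$. There are at most $m^2$ windows. Each lies in $[0,t_*]$ and contains $L=n'-n\le m^4/\gamma$ steps.

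Call a window \emph{active} if $Y$ leaves the ball of radius $\varrho$ around $Y(t_n)$ during it. Call it \emph{stuck} if it is not active and $H=\nabla^2F_{\lambda_n}(Y(t_n))$ has least eigenvalue $-\mu\le-\eta/2$. We claim that, for each window,
\begin{equation}\label{stuck}
\mathbb P\big(\text{the window is stuck and \eqref{event} holds}\big)\le m^{-4}.
\end{equation}

Condition on $\cF_n$, which determines $Y(t_n)$, $Z(t_n)$ and $H$. Suppose that $\mu\ge\eta/2$, and let $u$ be a corresponding unit eigenvector. Note that $\mu\le B$. A value of $z=(z_n,\dots,z_{n'-1})$ determines $Z$ on the window. Call $z$ \emph{trapping} if both of the following hold:
\begin{itemize}
\item $\|Z\|\le\varrho$ on the window;
\item for some $\rho$ with $\int\|\rho\|^2\le\gamma m^{17}$, the solution of the first equation in \eqref{flow} started at $Y(t_n)$ stays within $\varrho$ of $Y(t_n)$.
\end{itemize}
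The trapping set is closed, by weak compactness in $L^2$. On the event in \eqref{stuck}, the actual $z$ is trapping.

Suppose that $z$ and $\tilde z=z+\kappa(u,\dots,u)/\sqrt L$ are both trapping, with $\kappa\ge m^{-4}$. Put $s=\sigma\kappa/\sqrt L\ge m^9\sqrt\gamma$. Measure time from $t_n$, and let $\Delta=(Y-Z)-(\tilde Y-\tilde Z)$ be the difference of the two solutions. Then
\[
\Delta'=-(H+E(t))\Delta+su+\rho-\tilde\rho,\qquad\Delta(0)=0.
\]
Here $\|E(t)\|\le C\varrho$, because $\nabla^2g$ is Lipschitz and $\lambda$ changes by at most $Cmq^{12}w/\tau\le\varrho$ during the window.

Since $\|e^{-Ht}\|=e^{\mu t}$, Duhamel's formula gives, for $t\le w$,
\[
\Big\|e^{-\mu t}\Delta(t)-\frac s\mu(1-e^{-\mu t})u\Big\|\le C\varrho w\sup_{t'\le w}e^{-\mu t'}\|\Delta(t')\|+\sqrt{\frac{2\gamma m^{17}}\mu}.
\]
We have $\varrho w=2/q$, and the last term is at most $Cm^{-1/2}s/\mu$. The supremum is therefore at most $2s/\mu$, and the right side is at most $s/(4\mu)$. Using $\mu w\ge q$ and $N\le e^q$, we obtain
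\[
\|\Delta(w)\|\ge\frac{se^q}{2B}\ge\frac{e^{q/2}}{2Bm^{14}}>4\varrho.
\]
This contradicts the definition of trapping.

Every line in the direction $(u,\dots,u)$ thus meets the trapping set in a set of diameter at most $m^{-4}$. Since $z$ is standard Gaussian and independent of $\cF_n$, this proves \eqref{stuck}.

From now on we work on the event that \eqref{event} holds and no window is stuck. Its probability is at least $1-Cm^{-2}$.

\medskip
\emph{Step 3: the penalty is small at most times.}
Write $F(t)$, $\nabla F$ and $\cD(t)$ for the values at $(\lambda(t),Y(t))$. By \eqref{flow} and dissipativity,
\[
\frac d{dt}\|Y\|^2\le-2m\cD-\|Y\|^2/B+2Bm+B\|f\|^2.
\]
Thus $\|Y\|^2\le Cm$ and $\int_0^t\cD\le C(1+t)$. In particular, $F\le Cm$ at some time in $[0,1]$. Since $f=Y'+\nabla F$, we also have
\begin{equation}\label{energy}
F'\le-\tfrac12\|\nabla F\|^2-\tfrac12\|Y'\|^2+\tfrac12\|f\|^2+\frac{m\cD}{2\tau}.
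\end{equation}
As $F\ge0$, integration yields
\begin{equation}\label{diss}
\int_1^t\big(\|\nabla F\|^2+\|Y'\|^2\big)\le Cm(1+t/\tau)\le Cmq\qquad(1\le t\le t_*).
\end{equation}

Call $t\in[0,t_*]$ \emph{bad} if it lies in the first window, if it lies in an active window, or if $\|\nabla F\|>\eta$. Otherwise call it \emph{good}. An active window contributes at least $\varrho^2/(2w)$ to $\int\|Y'\|^2$. By \eqref{diss}, the bad times have total length at most
\begin{equation}\label{bad}
2w+Cmq\,(w^2/\varrho^2+\eta^{-2})\le Cmq^{163}.
\end{equation}
In a window that is neither active nor stuck, the Hessian along $Y$ has least eigenvalue at least $-\eta/2-C\varrho\ge-\eta$. Outside the windows, $\lambda\ge mq^{12}$. Lemma \ref{l2} therefore gives
\begin{equation}\label{good}
\cD(t)\le Cq^{-12}\qquad\text{at every good time}.
\end{equation}

\medskip
\emph{Step 4: the whole network reaches the level $g(a)$.}
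Label the workers so that $1,\dots,\lfloor m/q\rfloor$ start at $a$. Fix a nonzero smooth function $\chi$ supported in $(0,1)$. For $1\le j\le m$, put $\psi_j=c\,\chi(qj/m)$, with $c$ chosen so that $\sum_j\psi_j^2=m$. Then $c\le C\sqrt q$.

The Fourier series of $x\mapsto\chi(qx)$ on $[0,1]$ gives $\psi_j=\sum_{l\in\mathbb Z}c_le^{2\pi\ii lj/m}$, where $|c_l|\le Cq^{-1/2}(1+|l|/q)^{-3}$. Hence
\[
\sum_l|c_l|\le C\sqrt q,\qquad\sum_l|l|\,|c_l|\le Cq^{3/2}.
\]
By Lemma \ref{l1}, the commutator of $A$ with multiplication by $e^{\ii hj}$ has norm at most $\varphi(h)\le3|h|$. Viewing $\psi$ as a diagonal matrix, we get
\[
\|[A,\psi]\|\le Cq^{3/2}/m.
\]

Let $y^{(j)}$ be the rows of $Y$, and define the localized energy
\[
F^\psi(t)=\sum_j\psi_j^2\,g(y^{(j)})+\frac\lambda2\langle\psi Y,A\psi Y\rangle.
\]
At time $0$, $\psi Y=\psi\mathbf 1a^\top$, and $A\psi\mathbf 1=[A,\psi]\mathbf 1$. Therefore $F^\psi(0)\le mg(a)+C\lambda_1q^{3/2}$. By \eqref{flow},
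\[
\psi G(Y)+\lambda A\psi Y=-\psi Y'+\psi f+\lambda[A,\psi]Y.
\]
Pair this identity with $\psi Y'$, and use $\lambda'\le\lambda/\tau$ and $g\ge0$. This gives
\[
(F^\psi)'\le\tfrac14\big\|\psi f+\lambda[A,\psi]Y\big\|^2+\frac{F^\psi}\tau\le Cq\|f\|^2+\frac{C\lambda^2q^3}m+\frac{F^\psi}\tau.
\]
For $t\le\tau/q=mq^{166}$ we have $\lambda\le2\lambda_1$, so the middle term is at most $Cq^{-167}$. Gr\"onwall's inequality and $g(a)\le C$ yield
\begin{equation}\label{local}
F^\psi(t)/m\le g(a)+C/q\qquad(t\le\tau/q).
\end{equation}

By \eqref{diss} and \eqref{bad}, there is a good time $t^\circ\le\tau/q$ at which $\|\nabla F\|^2\le Cq^{-166}$. Lemma \ref{l3} applies at $t^\circ$, by \eqref{good}. The sequence $\psi_j^2$ has mean $1$, and the coefficients of its expansion in the characters $e^{\ii hj}$ have absolute sum at most $Cq$. Therefore, at time $t^\circ$,
\[
\Big|\frac1m\sum_j(\psi_j^2-1)\,g(y^{(j)})\Big|\le C/q.
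\]
Combining this with \eqref{local} and \eqref{good}, we obtain
\begin{equation}\label{level}
F(t^\circ)/m\le g(a)+C/q.
\end{equation}

\medskip
\emph{Step 5: the level is kept.}
At good times we use \eqref{good}, and at bad times we use $m\cD/2\le F$. Then \eqref{energy} gives
\[
F'\le\tfrac12\|f\|^2+\frac{Cmq^{-12}}\tau+\frac F\tau\,\mathbf 1_{\{t\text{ is bad}\}}.
\]
The bad times have length at most $C\tau q^{-4}$, and $t_*\le C\tau q$. By Gr\"onwall's inequality and \eqref{level}, $F(t_*)/m\le g(a)+C/q$.

At time $t_*$, the nonzero eigenvalues of $\lambda A$ exceed $B$. By smoothness, the mean row $\overline y$ of $Y(t_*)$ satisfies
\[
g(\overline y)\le\frac1m\sum_jg(y^{(j)})+\frac B{2m}\|Y^\perp\|^2\le\frac{F(t_*)}m.
\]
By \eqref{event}, $\|\overline x_{n_*}-\overline y\|\le1/m$. Hence \eqref{near} gives $g(\overline x_{n_*})\le g(a)+C/q$.

Finally, Lemma \ref{l4} and \eqref{par} give
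\[
\sum_{n\ge n_*}\gamma_n\|X_n^\perp\|_2^2\le\frac{C\tau m^3}{\lambda_{n_*}^2}\le\frac C{mq}.
\]
Lemma \ref{l5} then extends the bound $g(\overline x_n)\le g(a)+C/q$ to all $n\ge n_*$. The total failure probability is at most $Cm^{-2}\le1/m$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}
\begin{proof}
Since $q\ge K$, every arc has at least $\lfloor m/q\rfloor$ workers. Apply Theorem \ref{t1} to the best $a_j$, and use $B^{c_0}/q\le\delta$.

By dissipativity, $g$ has a global minimizer in the ball of radius $B$. This ball has a $\sqrt{\delta/B}$-net with $K\le(1+2B^{3/2}\delta^{-1/2})^N$ points. By smoothness, one of them has loss at most $\min g+\delta$. With these starting points, the total number $Nm^{50}$ of gradients is $(B/\delta)^{O(N)}$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}
\begin{proof}
The projected models $P_bx_n^{(i)}$ follow \eqref{alg} for the loss $h_b$. The projected sampling noise satisfies item 2 of Assumption \ref{a1} with the same filtration. The projected perturbation is standard Gaussian on the subspace. Since the proof of Theorem \ref{t1} uses $N$ only as an upper bound on the dimension, it applies to each $b$, with the best $P_ba_j$ as comparator. Take a union bound and add the $\ell$ inequalities.
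\end{proof}

\subsection{Proof of Theorem \ref{t4}}
\begin{proof}
For item 1, first modify $g$ outside $[-2,2]$ so that its derivative is bounded, keeping $g\ge0$ and $g'$ $B$-Lipschitz. Then $\|v_n\|_2\le C\gamma_n\Gamma$. The models are averaged every $k$ steps, so $\|X_n^\perp\|_2\le C\gamma_n\Gamma$ for $n>k$. For $n\le k$ we have $\|X_n^\perp\|_2\le C\sqrt m$.

Lemma \ref{l5} therefore applies with $n'=1$. With probability at least $1-1/m$, we have $g(\overline x_n)<2$ and $|\overline x_{n+1}-\overline x_n|\le\|v_n\|\le1/m$ for all $n$. Since $\overline x_1=0$, the mean never leaves $[-\frac14,\frac14]$, where $g\ge1$. On this event every worker stays in $[-2,2]$, so the modification has no effect.

For item 2, the derivative $g'$ is odd, and circulant matrices commute with $S^{m/2}$. The relations $S^{m/2}X_n=-X_n$ and $S^{m/2}v_n=-v_n$ are therefore preserved by \eqref{alg}. Hence $\overline x_n=0$ for all $n$.
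\end{proof}

\end{document}
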